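# Learning to Generalize at Sharp, Dimension-Free Rates in Learning to Optimize

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to optimize (L2O) fits an update rule to data. Yang et al. (2023) regularize its meta-training by the Hessian or by the local entropy, and bound the test error of the trained optimizee. Their bound needs more samples than parameters, a strongly convex basin and a strongly Morse landscape. It also contains task-discrepancy terms that do not vanish.

We first show that the bound omits a necessary bias term, and prove a corrected, sharper version under fewer assumptions. We then remove all four restrictions for smooth losses and randomly drawn tasks. For convex losses with $N$ samples and $p$ parameters, the statistical error is of order
$$\frac{vR}{\sqrt N}+\beta R^2\min\Big\{\sqrt{\frac{K}{\beta N}},\ \frac pN\Big\}.$$
Here $v$ is the gradient noise, $R$ the search radius, $\beta$ the smoothness, and $K$ the averaged Hessian trace around one population minimizer. For nonconvex losses, entropy regularization gives a Gaussian-perturbed optimizee the dimension-free rate $N^{-1/2}$ on realizable tasks and $N^{-1/3}$ in general. We prove matching lower bounds for these rates. Finally, we exhibit a task on which the entropy regularizer learns to generalize and the Hessian regularizer fails at every strength.

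## 1 Introduction

The accuracy of a trained model depends on the algorithm that trained it. L2O (Andrychowicz et al., 2016) therefore learns the algorithm, called the **optimizer**, from example problems, called **optimizees**. Low training loss on a new optimizee is called *optimizer generalization*. Low loss of that optimizee on its own unseen data is called *optimizee generalization*, and it is the subject of this paper.

Yang et al. (2023) proposed flatness-aware meta-training for this purpose. Their main result, Theorem 2 of that paper, bounds the excess test risk by
$$\tfrac12(\Delta_T+\Delta_\theta+\epsilon)^2\big(B+\rho\Delta_T+\rho\Delta_\theta+\Delta_H+\epsilon\big),\qquad \epsilon=O(w^{T-T'})+O\Big(\sqrt{\tfrac{p\log N}{N}}\Big).\tag{1}$$
Here $B$ bounds the Hessian reached in meta-training, $\rho$ is the Lipschitz constant of the Hessian, and $w^{T-T'}$ is the error of gradient descent. The terms $\Delta_T,\Delta_\theta,\Delta_H$ are the distances between the final iterates, minimizers and Hessians of the training and testing tasks.

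The statistical part of (1) comes from the uniform convergence theory of Mei et al. (2018). That theory requires $N\gtrsim p\log N$ and does not use flatness. It thus remains open whether flatness can replace the dimension, and whether the choice of regularizer matters.

### 1.1 Main Contributions

We begin in the setting of Yang et al.

- We relate local entropy to the Hessian with dimension-free constants (Theorem 1). We then correct and sharpen (1), removing the Morse condition, the sample-size threshold and the factor $\log N$, and replacing $p$ by a noise trace (Theorem 2).

Our main results need no strong convexity and contain no $\Delta$ terms. In exchange, they assume that each sample loss is smooth and that tasks are i.i.d., which (1) does not assume.

- For convex losses, one population minimizer that is flat on Gaussian average makes **every** approximate empirical minimizer within distance $R$ generalize, at a dimension-free rate. This yields a guarantee for both regularizers (Theorem 3).
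- For nonconvex losses, we prove dimension-free rates for the entropy regularizer (Theorem 4).
- We show that these rates are exact in the worst case, and that the Hessian regularizer has no analogue of Theorem 4 (Theorem 5).

## 2 Related Work

**Learning to Optimize.** Sucker and Ochs (2023) bound the optimization performance of learned algorithms on new problems. Goyal et al. (2026) study data-driven tuning of gradient descent with Langevin updates. We allow arbitrary update rules and bound the optimizee's population risk. Our passage from training tasks to a new task is a standard argument in the model of Baxter (2000). The new work is within a task.

**Flatness and Generalization.** Local entropy was introduced as a deep learning objective by Chaudhari et al. (2017), and linked to PAC-Bayes bounds by Dziugaite and Roy (2018). For bounded losses, Zhang, Li and Ju (2024) bound the risk by $(1+\epsilon)$ times the empirical risk plus $O(\sqrt{\alpha R^2/N})$ and a remainder that depends on $p$. Their $\alpha$ bounds the Hessian trace at every parameter and every sample. Our $K$ concerns only the population loss around one point.

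Haddouche et al. (2025) combine PAC-Bayes bounds with the Poincaré inequality under a quadratic self-boundedness condition. Theorem 4 borrows their use of that inequality and needs no such condition. Lemire Paquin et al. (2026) derandomize PAC-Bayes bounds under a uniform bound on the Jensen gap.

On the negative side, Wen et al. (2023) and Schliserman et al. (2025) construct flat empirical minima that overfit. Theorem 5(c) adds a single task on which one flatness penalty provably fails and another provably succeeds.

**Stochastic Convex Optimization.** Empirical minimizers can overfit in high dimension (Shalev-Shwartz et al., 2009; Feldman, 2016; Burla and Livni, 2026). This persists when the loss is constant on a ball around the population minimizer (Schliserman et al., 2025). The best general upper bounds we know are $\tilde O(p/N+1/\sqrt N)$ for Lipschitz losses (Carmon et al., 2023) and $\tilde O(p/N+\sqrt{L^*/N})$ for smooth losses with optimal risk $L^*$ (Zhang, Yang and Jin, 2017).

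For smooth losses, Theorem 3 removes the logarithms from these bounds and stays finite as $p\to\infty$. We take the reduction to Bregman divergences from Carmon et al. Particular algorithms, such as SGD, already have dimension-free rates (Srebro et al., 2010), and Ma et al. (2022) give trace-dependent rates for private SGD. Those analyses do not cover an arbitrary learned rule.

## 3 Local Entropy and the Hessian

A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz. Let $Z\sim\mathcal N(0,I_p)$ and $\sigma=\gamma^{-1/2}$. For $f:\mathbb R^p\to[0,\infty)$, define
$$f^s(\theta)=\mathbb E f(\theta+sZ),\qquad F(\theta)=-\log\mathbb E e^{-f(\theta+\sigma Z)}.$$
The local entropy is $G(\theta;\gamma)=-F(\theta)+\frac p2\log(2\pi/\gamma)$. If $f$ is $C^2$ and smooth, the heat equation gives
$$f^s(\theta)-f(\theta)=\frac12\int_0^{s^2}\mathbb E\operatorname{tr}\nabla^2f(\theta+\sqrt tZ)\,dt.\tag{2}$$

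**Theorem 1 (Local entropy and curvature).** *Let $f\ge0$ be $\beta$-smooth. Then*
$$F\le f^\sigma\le(1+\beta/\gamma)F.\tag{3}$$
*If $f$ is also convex with a $\rho$-Lipschitz Hessian, then*
$$\|\nabla^2f(\theta)\|\le2(\gamma+\beta)F(\theta)-2\gamma f(\theta)+\rho/\sqrt\gamma.\tag{4}$$

By (2) and (3), $F$ measures the loss plus an averaged Hessian trace, even without convexity. Inequality (3) is an instance of the classical Herbst argument.

Inequality (4) replaces Theorem 1 of Yang et al., whose constants depend on $p$. The Gaussian integral in that proof drops a factor $1/2$ in front of a log-determinant. As a result, the stated bound is negative for $f\equiv0$ and $\gamma>1$ once its free radius $m$ is large.

## 4 Learning to Generalize in L2O

### 4.1 Preliminary

A task consists of a loss $\ell(\theta;\xi)$ on $\mathbb R^p$ and a distribution of $\xi$. Its population risk is $L$, and $\hat L$ is the average loss on $N$ i.i.d. samples. An optimizer $\phi\in\Phi$ runs $\theta^{t+1}=\theta^t+m(z^t;\phi)$, where $z^t$ is the information gathered from these samples, and returns $\theta^T(\phi)$. We take measurability for granted, and $C,c$ denote positive absolute constants.

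Theorems 3–5 use the following model.

**Assumption 1.** The $n$ meta-training tasks and the meta-testing task are i.i.d., each with its own sample. Every task satisfies three conditions.

1. Each $\ell(\cdot;\xi)$ is non-negative and $\beta$-smooth.
2. $L$ has a global minimizer $\theta^*$, and $\|\theta^T(\phi)-\theta^*\|\le R$ for all $\phi$ and all samples.
3. $L^s(\theta^*)-L(\theta^*)\le Ks^2/2$ for all $s>0$, where $K\ge\beta$.

Condition 3 only names a parameter, since it always holds with $K=\beta p$. By (2), it also holds with $K=\max\{\beta,\sup\operatorname{tr}\nabla^2L\}$ when $L$ is $C^2$.

Write $L^*=\mathbb EL(\theta^*)$, assumed finite, and $v^2=\mathbb E\|\nabla\ell(\theta^*;\xi)\|^2\le2\beta L^*$. Both expectations include the draw of the task.

Let $\mathcal N_\Phi$ be the least size of a set $\Phi_0\subseteq\Phi$ such that each $\phi$ has a $\phi'\in\Phi_0$ with $\|\theta^T(\phi)-\theta^T(\phi')\|\le R/n$ on all tasks and samples. For example, $\log\mathcal N_\Phi$ is at most the number of bits used to store $\phi$.

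### 4.2 L2O Training via Flatness-aware Regularizers

Let $\hat F$ be the function $F$ of Section 3 for $f=\hat L$. Up to normalization, the objectives of Yang et al. are
$$J_{\rm Hes}=\hat L+\lambda\|\nabla^2\hat L\|,\qquad J_{\rm Ent}=\frac{\hat L+\lambda\hat F}{1+\lambda}.$$
When $J_{\rm Hes}$ is used, we assume that the Hessian exists at $\theta^*$ and at the returned points. Meta-training selects any
$$\phi^*\in\arg\min_{\phi\in\Phi}\frac1n\sum_{i=1}^nJ_i(\theta_i^T(\phi)).$$
The optimization error of the class is
$$\varepsilon_\Phi=\Big[\inf_{\phi\in\Phi}\mathbb EJ(\theta^T(\phi))-\mathbb EJ(\theta^*)\Big]_+.$$
It plays the role of $w^{T-T'}$ in (1). It is zero if some optimizer in $\Phi$ minimizes $J$ over a set containing $\theta^*$.

### 4.3 Generalization Guarantees for Regularized L2O

We first consider one training task and one arbitrary testing task, as in (1). Put
$$\Delta=\|\theta^T_{ts}(\phi^*)-\theta^T_{tr}(\phi^*)\|+\|\theta^*_{ts}-\theta^*_{tr}\|=\Delta_T+\Delta_\theta,$$
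$$\Delta_H=\|\nabla^2L_{ts}(\theta_{ts}^*)-\nabla^2L_{tr}(\theta_{tr}^*)\|,\qquad B=\|\nabla^2\hat L_{tr}(\theta_{tr}^T(\phi^*))\|.$$

**Theorem 2 (Generalization error in a strongly convex basin).** *Suppose Assumption 2 in Appendix B.1 holds, and let $\nu=\log(1/\delta)$. For either regularizer and every $N\ge1$, with probability at least $1-2\delta$,*
$$L_{ts}(\theta^T_{ts}(\phi^*))-L_{ts}(\theta^*_{ts})\le\frac{(\Delta+\epsilon)^2}2\Big(B+\Delta_H+\frac{\rho(\Delta+4\epsilon)}3+2\tau^2\max\Big\{\sqrt{\frac\nu N},\frac\nu N\Big\}\Big),$$
*where*
$$\epsilon=\sqrt{\frac{2\varepsilon_T}\mu}+\frac{2\lambda\Lambda}\mu+\frac{\sqrt{\operatorname{tr}\Sigma}+\sqrt{2\|\Sigma\|\nu}}{\mu\sqrt N}.$$

Here $\mu$ is the strong convexity constant, $\Sigma$ and $\tau$ describe the gradient and Hessian noise, and $\Lambda$ is a Lipschitz constant of the regularizer. The quantity $\varepsilon_T$ is the error of a reference optimizer. For gradient descent as used in (1), $\sqrt{\varepsilon_T}=O(w^{T-T'})$. Under the Hessian regularizer, $\Lambda=\rho$. Under the entropy regularizer, (4) bounds $B$ when $\hat L_{tr}$ is convex and smooth.

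The term $2\lambda\Lambda/\mu$ is absent from (1), and it cannot be dropped. Let both tasks have the noiseless loss
$$L(\theta)=\log(1+e^\theta)+2\log(1+e^{-\theta}),$$
which satisfies the assumptions behind (1). All $\Delta$ terms vanish, so (1) tends to zero as $N,T\to\infty$. However, $\theta^*=\log2$ and $(L+\lambda L'')'(\theta^*)=-2\lambda/9\ne0$. If $\Phi$ contains a rule that reaches a minimizer of $L+\lambda L''$, the excess risk stays bounded away from zero.

We now drop strong convexity. Define the excess test risk and the rate
$$\mathcal E=\mathbb E\big[L_{ts}(\theta^T_{ts}(\phi^*))-L_{ts}(\theta_{ts}^*)\big],\qquad r_N=\min\Big\{\sqrt{\frac K{\beta N}},\frac pN\Big\}.$$

**Theorem 3 (Generalization error for convex losses).** *Suppose Assumption 1 holds and each $\ell(\cdot;\xi)$ is convex.*

*(a) On each task, with probability at least $1-\delta$, all $\theta$ with $\|\theta-\theta^*\|\le R$ satisfy*
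$$L(\theta)-L(\theta^*)\le128\big(\hat L(\theta)-\hat L(\theta^*)+R\|\nabla\hat L(\theta^*)\|\big)+\beta R^2\Big(174\,r_N+\frac{13+8\log(1/\delta)}N\Big).$$

*(b) Let $b_{\rm reg}=\lambda\beta$ for $J_{\rm Hes}$, and $b_{\rm reg}=(K+\beta L^*)/\gamma$ for $J_{\rm Ent}$ with $\gamma\ge\beta$. Then*
$$\mathcal E\le C\Big(\varepsilon_\Phi+b_{\rm reg}+\frac{vR}{\sqrt N}+\beta R^2r_N+\beta R^2\,\frac{1+\log\mathcal N_\Phi}n\Big).$$

Part (a) asks for no flatness at $\theta$. Convexity carries the flatness of $\theta^*$ to a point slightly shrunk from $\theta$ towards $\theta^*$. The proof uses a different shrinkage and noise level for each dyadic level of the loss, which avoids logarithmic factors. In the convex case, the rate is therefore set by the flatness of the task, and the regularizer only needs to have small bias.

Without convexity the regularizer matters. Define $\mathcal E^\sigma$ like $\mathcal E$, with $\theta_{ts}^T(\phi^*)$ replaced by $\theta_{ts}^T(\phi^*)+\sigma Z$.

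**Theorem 4 (Generalization error of entropy-regularized L2O).** *Suppose Assumption 1 holds, with no convexity. Use $J_{\rm Ent}$ with $\lambda\ge1$ and $\gamma\ge\beta$, and let $A=\beta R^2(\gamma R^2+2)$. Then*
$$\mathcal E^\sigma\le C\Big(\varepsilon_\Phi+\frac{K+\beta L^*}\gamma+\frac{L^*}\lambda+\sqrt{\frac{AL^*}N}+\frac AN+\beta R^2\,\frac{1+\log\mathcal N_\Phi}n\Big).$$
*The same bound holds for $\mathcal E$ if every population risk is convex, or is $C^2$ with $\operatorname{tr}\nabla^2L\ge0$.*

If $L^*=0$, the choice $\gamma=\sqrt{KN/\beta}/R^2$ makes the four middle terms $O(R^2\sqrt{\beta K/N})$. In general, $\gamma=\lambda=N^{1/3}$ makes them $O(N^{-1/3})$. Both choices satisfy $\gamma\ge\beta$ once $N$ exceeds a threshold that does not involve $p$.

If risk is averaged over the meta-training tasks instead, Theorems 3(b) and 4 hold without their last term, for any $\Phi$ and any $n\ge1$.

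## 5 Lower Bounds: Hessian vs. Entropy Regularization

An *instance* below consists of a single task and a class $\Phi$ that satisfy Assumption 1, with $|\Phi|\le2$ and $\varepsilon_\Phi=0$. The statements hold for every $n$.

**Theorem 5 (Optimality and separation).**

*(a) Let $N\ge7$, $p\ge90$ and $\beta\le K\le\beta N$. There is a convex instance with $L^*=0$ on which, for every $\lambda$, some minimizer $\phi^*$ for $J_{\rm Hes}$ has $\mathcal E\ge c\beta R^2r_N$. If $p\ge4^N$, the same holds for $J_{\rm Ent}$ with every $\lambda$ and $\gamma$. For $0<v\le\beta R\sqrt N$, another convex instance has $\mathcal E\ge vR/(32\sqrt N)$ under both objectives.*

*(b) For all large $N$ and all $\lambda,\gamma>0$, there is an instance with $\beta,K,R,L^*\le C$ on which some minimizer $\phi^*$ for $J_{\rm Ent}$ has $\mathcal E^\sigma\ge cN^{-1/3}$.*

*(c) For every $N$, there is an instance with $p=N+1$, $\beta,K,R\le C$, $L^*=0$ and convex population risk, such that:*

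- *under $J_{\rm Hes}$, $\mathcal E\ge1/3$ for every $\lambda>0$ and every choice of $\phi^*$;*
- *under $J_{\rm Ent}$ with $\lambda\ge1$ and $\gamma=\beta\sqrt N$, $\mathcal E\le C(N^{-1/2}+n^{-1})$ for every choice of $\phi^*$.*

Part (a) matches both $N$-dependent terms of Theorem 3(b), and the realizable rate of Theorem 4. Part (b) matches the general rate of Theorem 4. Part (c) shows that the two regularizers are not interchangeable once $p>N$. This is consistent with the experiments of Yang et al., which favored entropy on larger networks.

These are worst-case statements about the two meta-training rules, and their bad optimizers search exhaustively. They do not rule out faster rates for a particular class $\Phi$.

## 6 Conclusion

An averaged Hessian trace can replace the dimension in guarantees for flatness-aware L2O. For convex losses this holds under either regularizer. For nonconvex losses it holds under local entropy and fails under the pointwise Hessian. The resulting rates in $N$ are sharp. We have not addressed the computation of $\phi^*$, or the size of $\varepsilon_\Phi$ for particular architectures.

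## References

- Andrychowicz, M., et al. (2016). Learning to learn by gradient descent by gradient descent. *NeurIPS*.
- Baxter, J. (2000). A model of inductive bias learning. *JAIR*.
- Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford.
- Burla, T., Livni, R. (2026). All ERMs can fail in stochastic convex optimization. arXiv:2602.08350.
- Carmon, D., Livni, R., Yehudayoff, A. (2023). The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.
- Chaudhari, P., et al. (2017). Entropy-SGD: Biasing gradient descent into wide valleys. *ICLR*.
- de la Peña, V. (1999). A general class of exponential inequalities for martingales and ratios. *Ann. Probab.*
- Dziugaite, G. K., Roy, D. (2018). Entropy-SGD optimizes the prior of a PAC-Bayes bound. *ICML*.
- Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*.
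- Goyal, S., Rongali, R., Ray, R., Póczos, B. (2026). Generalization guarantees on data-driven tuning of gradient descent with Langevin updates. arXiv:2604.13130.
- Haddouche, M., Viallard, P., Şimşekli, U., Guedj, B. (2025). A PAC-Bayesian link between generalisation and flat minima. *ALT*.
- Hsu, D., Kakade, S., Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*
- Langford, J., Shawe-Taylor, J. (2002). PAC-Bayes and margins. *NeurIPS*.
- Lemire Paquin, A., Chaib-Draa, B., Giguère, P. (2026). Smoothness-based derandomization of PAC-Bayes bounds. arXiv:2606.19105.
- Ma, Y.-A., Marinov, T., Zhang, T. (2022). Dimension independent generalization of DP-SGD for overparameterized smooth convex optimization. arXiv:2206.01836.
- Mei, S., Bai, Y., Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.*
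- Schliserman, M., Vansover-Hager, S., Koren, T. (2025). Flat minima and generalization: Insights from stochastic convex optimization. arXiv:2511.03548.
- Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K. (2009). Stochastic convex optimization. *COLT*.
- Srebro, N., Sridharan, K., Tewari, A. (2010). Optimistic rates for learning with a smooth loss. arXiv:1009.3896.
- Sucker, M., Ochs, P. (2023). PAC-Bayesian learning of optimization algorithms. *AISTATS*.
- Wen, K., Li, Z., Ma, T. (2023). Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. *NeurIPS*.
- Yang, J., Chen, T., Zhu, M., He, F., Tao, D., Liang, Y., Wang, Z. (2023). Learning to generalize provably in learning to optimize. *AISTATS*; arXiv:2302.11085.
- Zhang, H. R., Li, D., Ju, H. (2024). Noise stability optimization for finding flat minima. *TMLR*.
- Zhang, L., Yang, T., Jin, R. (2017). Empirical risk minimization for stochastic convex optimization: $O(1/n)$- and $O(1/n^2)$-type of risk bounds. *COLT*.

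---

# Supplementary Materials

## A Proof of Theorem 1

### A.1 Supporting Lemmas

The facts in this subsection are standard and are used throughout. For $w\sim\mathcal N(\theta,\sigma^2I)$, the Poincaré and log-Sobolev inequalities (Boucheron et al., 2013) state that
$$\operatorname{Var}g(w)\le\sigma^2\mathbb E\|\nabla g\|^2,\qquad \mathbb E[g^2\log g^2]-\mathbb Eg^2\log\mathbb Eg^2\le2\sigma^2\mathbb E\|\nabla g\|^2.$$

**Lemma 1.** *If $f\ge0$ is $\beta$-smooth, then $\|\nabla f\|^2\le2\beta f$, and $\sqrt f$ is $\sqrt{\beta/2}$-Lipschitz.*

*Proof.* We have $0\le f(\theta-\nabla f(\theta)/\beta)\le f(\theta)-\|\nabla f(\theta)\|^2/(2\beta)$. Hence $\|\nabla\sqrt{f+a}\|\le\sqrt{\beta/2}$ for every $a>0$. Let $a\downarrow0$. ∎

**Lemma 2.** *(i) Let $W$ be a random function with $\mathbb Ee^{W(w)}\le1$ for each $w$, and let $Q_0$ be a fixed distribution. Then $V=\sup_Q\{\mathbb E_QW-\mathrm{KL}(Q\|Q_0)\}$ satisfies $\mathbb EV\le0$ and $\Pr(V>\nu)\le e^{-\nu}$.*

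*(ii) If $X\in[0,1]$, then $\mathbb Ee^{\mathbb EX/2-X}\le1$ and $\mathbb Ee^{X-2\mathbb EX}\le1$.*

*Proof.* The Donsker–Varadhan formula gives $e^V=\mathbb E_{Q_0}e^W$, so $\mathbb Ee^V\le1$. Jensen's and Markov's inequalities give (i). For (ii), use $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$. ∎

### A.2 Proof of Theorem 1

Jensen's inequality gives $F\le f^\sigma$. For the other direction, let $\psi(t)=-\log\mathbb Ee^{-tf(\theta+\sigma Z)}$ and $a=\beta/\gamma$. Apply the log-Sobolev inequality to $g=e^{-tf/2}$, use Lemma 1, and divide by $\mathbb Eg^2$. This gives
$$\psi(t)-t\psi'(t)\le at^2\psi'(t).$$
Consequently $\psi(t)(1+at)/t$ is nondecreasing. Its limit at $0$ is $f^\sigma(\theta)$ and its value at $1$ is $(1+a)F(\theta)$. This proves (3).

For (4), let $u$ be a top unit eigenvector of $\nabla^2f(\theta)$, and let $\zeta=\langle Z,u\rangle$. Jensen's inequality conditional on $\zeta$, followed by Taylor's theorem, gives
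$$f^\sigma(\theta)\ge\mathbb Ef(\theta+\sigma\zeta u)\ge f(\theta)+\frac{\sigma^2}2\|\nabla^2f(\theta)\|-\frac{\rho\sigma^3}6\mathbb E|\zeta|^3.$$
Now use $\mathbb E|\zeta|^3<3$ and (3). ∎

## B Proof of Theorem 2

### B.1 Assumptions

**Assumption 2.** We have $n=1$. The points $\theta_{tr}^*$ and $\theta_{ts}^*$ are non-random local minimizers of $L_{tr}$ and $L_{ts}$, and the following hold.

1. The Hessians of $\hat L_{tr}$ and $L_{ts}$ are $\rho$-Lipschitz.
2. $\hat L_{tr}$ is $\mu$-strongly convex on a convex set $U$. This set contains $\theta_{tr}^*$, a stationary point $\bar\theta$ of $\hat L_{tr}$, the point $\theta_{tr}^T(\phi^*)$, and $\theta_{tr}^T(\phi_0)$ for some $\phi_0\in\Phi$.
3. For some $\Sigma\succ0$ and all $a$, $\mathbb Ee^{\langle a,\nabla\ell_{tr}(\theta_{tr}^*;\xi)\rangle}\le e^{a^\top\Sigma a/2}$.
4. For each unit vector $u$, the variable $Y_u=u^\top(\nabla^2L_{tr}(\theta_{tr}^*)-\nabla^2\ell_{tr}(\theta_{tr}^*;\xi))u$ is centered, and $\mathbb Ee^{|Y_u|/\tau^2}\le2$.

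We set $\varepsilon_T=\hat L_{tr}(\theta_{tr}^T(\phi_0))-\hat L_{tr}(\bar\theta)$. We let $\Lambda$ be a Lipschitz constant on $U$ of the regularizer, which is $\|\nabla^2\hat L_{tr}\|$ or $\hat F$.

The proof of (1) uses all four conditions, with $\phi_0$ equal to gradient descent, $\Sigma=\tau^2I$, and the noise conditions imposed on a whole ball. If the sample may select $\theta_{tr}^*$ from $k$ fixed local minimizers, a union bound gives Theorem 2 with $\nu=\log(k/\delta)$.

### B.2 Proof of Theorem 2

Write $\hat\theta=\theta_{tr}^T(\phi^*)$, $x=\|\hat\theta-\bar\theta\|$ and $y=\sqrt{2\varepsilon_T/\mu}$. Strong convexity gives $\|\theta_{tr}^T(\phi_0)-\bar\theta\|\le y$. Comparing the regularized objectives of $\phi^*$ and $\phi_0$ gives
$$\tfrac\mu2x^2\le\hat L_{tr}(\hat\theta)-\hat L_{tr}(\bar\theta)\le\tfrac\mu2y^2+\lambda\Lambda(x+y).$$
Hence $x\le y+2\lambda\Lambda/\mu$. Strong convexity also gives $\|\bar\theta-\theta_{tr}^*\|\le\|\nabla\hat L_{tr}(\theta_{tr}^*)\|/\mu$.

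By Hsu et al. (2012), a random vector $X$ with $\mathbb Ee^{\langle a,X\rangle}\le e^{a^\top\Sigma a/2}$ for all $a$ satisfies $\|X\|\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{2\|\Sigma\|\nu}$ with probability at least $1-e^{-\nu}$. Apply this to $X=\sqrt N\nabla\hat L_{tr}(\theta_{tr}^*)$. With probability at least $1-\delta$, we obtain $\|\hat\theta-\theta_{tr}^*\|\le\epsilon$.

Let $u$ be a top unit eigenvector of the non-random matrix $\nabla^2L_{tr}(\theta_{tr}^*)\succeq0$. Expanding the exponential gives $\mathbb Ee^{sY_u/\tau^2}\le1+s^2$ for $0\le s\le1$. Apply Chernoff's bound with $s=\min\{1,\sqrt{\nu/N}\}$. With probability at least $1-\delta$, the sample mean of $Y_u$ is at most $d_N=2\tau^2\max\{\sqrt{\nu/N},\nu/N\}$.

On both events,
$$\|\nabla^2L_{ts}(\theta_{ts}^*)\|\le\Delta_H+u^\top\nabla^2\hat L_{tr}(\theta_{tr}^*)u+d_N\le\Delta_H+B+\rho\epsilon+d_N,$$
and $\|\theta_{ts}^T(\phi^*)-\theta_{ts}^*\|\le\Delta+\epsilon$. Taylor's theorem at $\theta_{ts}^*$ bounds the excess risk by
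$$\tfrac12(\Delta+\epsilon)^2\|\nabla^2L_{ts}(\theta_{ts}^*)\|+\tfrac\rho6(\Delta+\epsilon)^3.$$
Substituting the previous bound completes the proof. ∎

## C Proof of Theorem 3

### C.1 Proof of Supporting Lemmas

Let $P$ and $P_N$ denote population and empirical averages over $\xi$. The next lemma is the main step. Its use of a Gaussian posterior on a threshold event follows the margin bounds of Langford and Shawe-Taylor (2002).

**Lemma 3.** *Let $f=f_\xi\ge0$ be convex and $1$-smooth, with $f(0)=0$. Suppose $P\,\mathbb E_Zf(sZ)\le\kappa s^2/2$ for all $s>0$. With probability at least $1-\delta$, all $\|x\|\le1$ satisfy*
$$Pf(x)\le128P_Nf(x)+\min\Big\{174\sqrt{\frac\kappa N},\frac{7p}N\Big\}+\frac{13+8\log(1/\delta)}N.$$

*Proof.* Fix $k\ge1$, and put $t=2^{-k}$ and $\nu_k=\log(2^{k+1}/\delta)$. We show that, with probability at least $1-2^{-k}\delta$, all $\|x\|\le1$ satisfy
$$P\{f(x)>t^2\}\le4P_N\{f(x)>t^2/8\}+\alpha_k+8\nu_k/N.\tag{5}$$
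Steps 1 and 2 prove this for two different choices of $\alpha_k$.

*Step 1: $\alpha_k=24\sqrt{\kappa/N}\,t^{-3/2}$.* Let $s^2=(\kappa Nt)^{-1/2}$ and $y=(1-t/2)x$. Let $Q_x$ be the law of
$$w=y+(t/2)\,sZ.$$
Then $\mathrm{KL}(Q_x\|Q_0)\le2/(t^2s^2)$.

Suppose $f(x)>t^2$. Lemma 1 gives $\sqrt{f(y)}>t-t/(2\sqrt2)>t/2$. By convexity, $f(w)\ge f(y)$ whenever $\langle\nabla f(y),Z\rangle\ge0$, and this event has probability at least $1/2$. Therefore
$$\mathbf 1\{f(x)>t^2\}\le2Q_x\{f>t^2/4\}.\tag{6}$$
Since $w$ is a convex combination of $x$ and $sZ$, we also have $f(w)\le f(x)+(t/2)f(sZ)$. Therefore
$$Q_x\{f>t^2/4\}\le\mathbf 1\{f(x)>t^2/8\}+\pi,\qquad\pi=\Pr\nolimits_Z\{f(sZ)>t/4\}.\tag{7}$$
The variable $\pi=\pi(\xi)\in[0,1]$ does not depend on $x$. Markov's inequality gives $P\pi\le2\kappa s^2/t$.

Apply Lemma 2 with $W(w)=N(\frac12P-P_N)\mathbf 1\{f(w)>t^2/4\}$. With probability at least $1-e^{-\nu_k}$, for all $x$,
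$$PQ_x\{f>t^2/4\}\le2P_NQ_x\{f>t^2/4\}+\frac2N\Big(\frac2{t^2s^2}+\nu_k\Big).$$
By Lemma 2(ii) and Markov's inequality, $P_N\pi\le2P\pi+\nu_k/N$ with probability at least $1-e^{-\nu_k}$. Combining these two bounds with (6) and (7) gives (5), with
$$\alpha_k=\frac{16\kappa s^2}t+\frac8{t^2s^2N}=24\sqrt{\kappa/N}\,t^{-3/2}.$$

*Step 2: $\alpha_k=2p\log(11/t)/N$.* Take a $(t/5)$-net of the unit ball with at most $(11/t)^p$ points, and let $w$ be a net point nearest to $x$. Lemma 1 gives $|\sqrt{f(w)}-\sqrt{f(x)}|\le t/(5\sqrt2)$. Since $\frac12-\frac1{5\sqrt2}>\frac1{\sqrt8}$,
$$\mathbf 1\{f(x)>t^2\}\le\mathbf 1\{f(w)>t^2/4\}\le\mathbf 1\{f(x)>t^2/8\}.$$
Lemma 2, with the same $W$, the uniform prior on the net and point masses as posteriors, gives (5).

*Step 3: summing over levels.* On the unit ball, $f\le1/2$. For $a\in[0,1]$, summing geometric series gives
$$a\le3\sum_{k\ge1}4^{-k}\mathbf 1\{a>4^{-k}\},\qquad\sum_{k\ge1}4^{-k}\mathbf 1\{a>4^{-k}/8\}\le\frac{32a}3.$$
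Multiply (5) by $3\cdot4^{-k}$ and sum over $k$. With probability at least $1-\delta$,
$$Pf(x)\le128P_Nf(x)+3\sum_k4^{-k}\alpha_k+\frac{24}N\sum_k4^{-k}\nu_k.$$
The last term is at most $(13+8\log(1/\delta))/N$. The middle term is at most $174\sqrt{\kappa/N}$ under Step 1, and at most $7p/N$ under Step 2. Both bounds are non-random, so we may use the smaller. ∎

**Lemma 4.** *Suppose each task determines a $\beta$-smooth function $h\ge0$ that is at most $b$ on the ball of radius $R$ around $\theta^*$, where $b\ge\beta R^2$ is fixed. Then*
$$\mathbb Eh_{ts}(\theta_{ts}^T(\phi^*))\le\frac2n\sum_{i=1}^n\mathbb Eh_i(\theta_i^T(\phi^*))+b\min\Big\{1,\frac{2\log\mathcal N_\Phi+5}n\Big\}.$$

*Proof.* For fixed $\phi$, the variables $h_i(\theta_i^T(\phi))\in[0,b]$ are i.i.d. Let $M(\phi)$ be their mean and $\hat M(\phi)$ their average. Apply Lemma 2 with $W=n(M/2-\hat M)/b$ and the uniform prior on $\Phi_0$. This gives
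$$\mathbb E\max_{\Phi_0}(M-2\hat M)\le\frac{2b\log\mathcal N_\Phi}n.$$
On the ball, $\|\nabla h\|\le\sqrt{2\beta b}$. Replacing $\phi^*$ by its representative in $\Phi_0$ thus changes each of $M$ and $\hat M$ by at most $\sqrt2\,b/n$. The left side of the lemma equals $\mathbb EM(\phi^*)$ and is at most $b$. The claim follows because $3\sqrt2<5$. ∎

### C.2 Proof of Theorem 3

(a) Consider the rescaled Bregman divergence
$$f_\xi(x)=\frac{\ell(\theta^*+Rx;\xi)-\ell(\theta^*;\xi)-R\langle\nabla\ell(\theta^*;\xi),x\rangle}{\beta R^2}.$$
It satisfies the hypotheses of Lemma 3 with $\kappa=K/\beta$. Let $\theta=\theta^*+Rx$. Since $\nabla L(\theta^*)=0$,
$$\beta R^2Pf(x)=L(\theta)-L(\theta^*),\qquad\beta R^2P_Nf(x)\le\hat L(\theta)-\hat L(\theta^*)+R\|\nabla\hat L(\theta^*)\|.$$
Lemma 3 now gives (a).

(b) Write $\hat\theta_i=\theta_i^T(\phi^*)$. Let $\bar{\mathbb E}$ denote expectation combined with averaging over $i\le n$. Comparing $\phi^*$ with each fixed $\phi$ gives
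$$\bar{\mathbb E}J(\hat\theta)\le\mathbb EJ(\theta^*)+\varepsilon_\Phi.\tag{8}$$
For the Hessian objective, $\hat L\le J\le\hat L+\lambda\beta$. For the entropy objective, (3) and Assumption 1 give
$$\mathbb EJ(\theta^*)\le L^*+K/(2\gamma).\tag{9}$$
Convexity and (3) also give $\hat L\le\hat L^\sigma\le(1+\beta/\gamma)\hat F$, so $\hat L\le(1+\beta/\gamma)J$. In both cases,
$$\bar{\mathbb E}\hat L(\hat\theta)-L^*\le b_{\rm reg}+2\varepsilon_\Phi.$$

Part (a) is uniform in $\theta$, so it applies to $\hat\theta_i$. Integrate its tail bound, and use $\mathbb E\|\nabla\hat L(\theta^*)\|\le v/\sqrt N$ and $1/N\le r_N$. This yields
$$\bar{\mathbb E}L(\hat\theta)-L^*\le128\big(b_{\rm reg}+2\varepsilon_\Phi+vR/\sqrt N\big)+195\beta R^2r_N.$$
Finally, apply Lemma 4 with $h=L-L(\theta^*)$ and $b=\beta R^2$. ∎

## D Proof of Theorem 4

We keep the notation $\hat\theta$ and $\bar{\mathbb E}$, and set
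$$a=\bar{\mathbb E}L^\sigma(\hat\theta),\qquad\hat a=\bar{\mathbb E}\hat L^\sigma(\hat\theta),\qquad a^*=\mathbb EL^\sigma(\theta^*).$$
These quantities are finite by Lemma 1 and Assumption 1.

### D.1 Proof of Supporting Lemma

**Lemma 5.** *We have $a-\hat a\le2A/N+2\sqrt{A(\hat a+a^*)/N}$.*

*Proof.* Fix one training task, and condition on all the other tasks and their data. Let $g_\xi=\ell(\cdot;\xi)^\sigma$, which is non-negative and $\beta$-smooth. Put $Y(w;\xi)=\ell(w;\xi)-g_\xi(\theta^*)$ and $Q_\theta=\mathcal N(\theta,\sigma^2I)$. For $\|\theta-\theta^*\|\le R$, the Poincaré inequality and Lemma 1 give
$$\begin{aligned}\mathbb E_{Q_\theta}Y^2&=\operatorname{Var}_{Q_\theta}\ell+(g_\xi(\theta)-g_\xi(\theta^*))^2\\&\le2\beta\sigma^2g_\xi(\theta)+\beta R^2\big(g_\xi(\theta)+g_\xi(\theta^*)\big)\le b\big(g_\xi(\theta)+g_\xi(\theta^*)\big),\end{aligned}\tag{10}$$
where $b=\beta(R^2+2\sigma^2)$.

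Draw an independent copy $(\xi_j')$ of the sample, and let $X_j(w)=Y(w;\xi_j')-Y(w;\xi_j)$. These variables are independent and symmetric. As in de la Peña (1999), for $\eta>0$,
$$\mathbb Ee^{\eta X_j-\eta^2X_j^2/2}=\mathbb E\big[\cosh(\eta X_j)e^{-\eta^2X_j^2/2}\big]\le1.$$
Apply Lemma 2(i) to $W=\sum_j(\eta X_j-\eta^2X_j^2/2)$, with prior $Q_{\theta^*}$ and posterior $Q_{\hat\theta}$. Their divergence is at most $\gamma R^2/2$. Bound $X_j^2$ by $2Y(w;\xi_j')^2+2Y(w;\xi_j)^2$ and use (10). Since $\hat\theta$ is independent of the copy, averaging over tasks gives
$$a-\hat a\le\eta b(a+\hat a+2a^*)+\frac{\gamma R^2}{2\eta N}.$$

Let $x=a-\hat a$, which we may assume is positive. Optimizing over $\eta$ and using $A=b\gamma R^2$ gives
$$x^2\le\frac{2A}N\,(x+2\hat a+2a^*).$$
Solving this quadratic inequality proves the lemma. ∎

### D.2 Proof of Theorem 4

Since $\hat L\ge0$, (3) gives $\hat L^\sigma\le(1+\beta/\gamma)(1+1/\lambda)J$. Inequalities (8) and (9) did not use convexity. They show that both $\hat a$ and $a^*$ are at most $L^*+u$, where
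$$u=L^*\Big(\frac\beta\gamma+\frac2\lambda\Big)+\frac{2K}\gamma+4\varepsilon_\Phi.$$
Lemma 5 and the inequality $2\sqrt{2Au/N}\le u+2A/N$ give
$$a-L^*\le2u+4A/N+\sqrt{8AL^*/N}.$$

The function $h=L^\sigma-L(\theta^*)$ is non-negative and $\beta$-smooth. By Lemma 1, on the ball it is at most $2h(\theta^*)+\beta R^2\le K/\gamma+\beta R^2$. Lemma 4 with $b=K/\gamma+\beta R^2$ proves the bound on $\mathcal E^\sigma$.

Under either additional hypothesis, $L\le L^\sigma$, by Jensen's inequality or by (2). Hence $\mathcal E\le\mathcal E^\sigma$. ∎

## E Proof of Theorem 5

### E.1 Supporting Constructions

**Optimizers.** Unless stated otherwise, $\theta^*=0$ and $\Phi$ consists of two rules started at $0$. The rule *stay* does not move, which ensures $\varepsilon_\Phi=0$. The rule *scan* visits a fixed finite list of points and stops at the first whose empirical loss is at most a given threshold. If there is none, it returns to $0$. We take $T$ larger than the length of the list.

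**Bumps.** Write $\theta=(\theta_0,\theta')\in\mathbb R\times\mathbb R^d$. By a volume comparison, the unit ball of $\mathbb R^d$ contains $2^d$ points $y_j$ at mutual distances at least $1/2$. Let $c_j=(1,y_j)$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/64]$ and $0$ on $[1/16,\infty)$. For $\xi$ uniform on $\{\pm1\}^{2^d}$, put
$$\chi(\theta;\xi)=\sum_j\xi_j\,\psi(\|\theta-c_j\|^2).$$
At most one summand is nonzero at any point, and all vanish unless $3/4<\theta_0<5/4$. Hence $|\chi|\le1$, and the gradient and Hessian of $\chi$ have norm at most $C$ in every dimension. Also $\mathbb E\chi=0$, and $\chi=\xi_j$ within distance $1/8$ of $c_j$.

### E.2 Proof of Part (a)

We adapt the construction of Feldman (2016), activating it on a fraction of the samples in order to control $K$. Let
$$m=\min\big\{\lfloor p/90\rfloor,\lfloor\sqrt{KN/(7\beta)}\rfloor\big\},\qquad q=m/N.$$
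Then $1\le m\le N$ and $q\ge r_N/180$.

Choose $4^m$ unit vectors $x_j\in\mathbb R^p$ with pairwise inner products at most $1/4$. Normalized random sign vectors work with positive probability, by Hoeffding's inequality and $16^me^{-p/32}<1$.

A sample is a set $I\subseteq\{1,\dots,4^m\}$. With probability $q$ the sample is *active*, and $I$ is uniformly random. Otherwise $I=\emptyset$. Put $\ell(\cdot;\emptyset)=0$ and, for nonempty $I$,
$$\ell(\theta;I)=\frac\beta2\min_w\Big\{\Big(\max_{j\in I}\langle x_j,w\rangle-\frac R2\Big)_+^2+\|\theta-w\|^2\Big\}.$$
This is the Moreau envelope of a non-negative convex function, so it is non-negative, convex and $\beta$-smooth. It vanishes near $0$.

*Flatness.* Taking $w=\theta$ gives $\ell\le\frac\beta2\max_j\langle x_j,\theta\rangle^2$. Since $\mathbb Ee^{\langle x_j,Z\rangle^2/4}=\sqrt2$, Jensen's inequality gives
$$\mathbb E\max_j\langle x_j,Z\rangle^2\le4\log(\sqrt2\cdot4^m)\le7m.$$
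Thus $L^s(0)\le7\beta qms^2/2\le Ks^2/2$, as required.

*Bad points.* If $j\notin I$, the loss vanishes near $Rx_j$. If $j\in I$, then
$$\ell(Rx_j;I)\ge\frac\beta2\min_{a\in\mathbb R}\{(a-R/2)_+^2+(R-a)^2\}=\frac{\beta R^2}{16}.$$
Hence $L(Rx_j)\ge q\beta R^2/32$ for every $j$.

By Markov's inequality, at most $2m$ samples are active with probability at least $1/2$. Given such a set of active samples, each index is absent from all samples independently with probability at least $4^{-m}$. So some index is absent with probability at least $(1-1/e)/2$.

Let *scan* use the list $(Rx_j)$ and threshold $0$. It always returns a point near which $\hat L$ vanishes, so it minimizes the Hessian objective. Its excess risk is at least $(1-1/e)q\beta R^2/64\ge c\beta R^2r_N$.

If $p\ge4^N$, take the $x_j$ to be coordinate vectors. When $j$ is absent, $\hat L$ does not depend on coordinate $j$, so $\hat F(Rx_j)=\hat F(0)$. Then *scan* also minimizes the entropy objective.

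*The noise term.* This is the classical two-point argument. Let $a=v/(R\sqrt N)\le\beta$, and let $\ell=\frac a2(\theta_1-\xi)^2$ with $\xi\sim\mathcal N(\pm R/2,R^2N)$. The gradient noise is $v$. Let $\Phi$ consist of the rule that sets $\theta_1$ to the sample mean clipped to $[-R/2,R/2]$, and the other coordinates to zero. This rule minimizes either objective over that segment, so $\varepsilon_\Phi=0$.

The two sample laws have KL divergence $1/2$, hence total variation distance at most $1/2$. Under one of them, the estimate is at least $R/2$ from the true mean with probability at least $1/4$. For that task, $\mathcal E\ge aR^2/32=vR/(32\sqrt N)$. ∎

### E.3 Proof of Part (b)

If $\gamma\le N^{1/3}$, take $p=1$, $\ell=\theta^2/2$ and $\Phi=\{\textit{stay}\}$. The perturbation alone gives $\mathcal E^\sigma=1/(2\gamma)\ge N^{-1/3}/2$.

Otherwise, let $k=\lfloor N^{1/3}/1024\rfloor$, $d=4k$ and $t=\sqrt{k/(8N)}$, so that $t\ge cN^{-1/3}$. Take
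$$\ell=1+\tfrac t4\theta_0^2+\chi,\qquad L=1+\tfrac t4\theta_0^2.$$
Let *scan* stop at the first $c_j$ with $\hat L(c_j)\le1-3t/4$. This condition says that the sample mean of $\xi_j$ is at most $-t$. Assumption 1 holds with $R=2$ and $K=\beta\le C$.

*The scan often stops.* Split the sample into $k$ blocks of size at least $N/(2k)$. By symmetry and the Paley–Zygmund inequality, a sum of $l$ random signs is at most $-\sqrt l/2$ with probability at least $3/32>1/16$. If this happens in every block, the total is at most $-Nt$. Each $j$ therefore meets the threshold with probability at least $16^{-k}=2^{-d}$, independently over $j$. So *scan* stops with probability at least $1-1/e$.

*The scan is preferred.* For large $N$,
$$\omega:=\Pr\{\sigma\|Z\|>1/8\}\le2^{(d+1)/2}e^{-\gamma/256}\le\sqrt2\,e^{-N^{1/3}/512}\le t/10.$$
At a stopping point, $\hat L(c_j)<1=\hat L(0)$. Since $\sigma\le1$,
$$\hat F(c_j)\le\hat L^\sigma(c_j)\le1+t/2-t(1-\omega)+\omega\le1-0.3\,t.$$
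We have $\hat L\ge1$ within distance $1/8$ of $0$, and $\hat L\ge0$ everywhere. Hence
$$\hat F(0)\ge-\log(e^{-1}+\omega)\ge1-e\omega>1-0.3\,t.$$
So *scan* minimizes the entropy objective for every $\lambda$. It has $\mathcal E^\sigma\ge\mathcal E\ge(1-1/e)t/4\ge cN^{-1/3}$. ∎

### E.4 Proof of Part (c)

Let $d=N$ and $\ell=\theta_0^2(1+\chi)$, so that $L=\theta_0^2$. Let *scan* use the list $(c_j)$ and threshold $0$. The loss is non-negative, and it is $C$-smooth because $\theta_0$ is bounded on the support of $\chi$. Assumption 1 holds with $R=2$, $K=\beta\le C$ and $L^*=0$. Since $L$ is convex, Theorem 4 gives the claim for $J_{\rm Ent}$.

With probability $1-(1-2^{-N})^{2^N}\ge1-1/e$, some $j$ has $\xi_j=-1$ in all $N$ samples. Then $\hat L$ vanishes near $c_j$, and
$$J_{\rm Hes}(c_j)=0<2\lambda=J_{\rm Hes}(0).$$
Otherwise both rules return $0$. Thus *scan* is never worse than *stay*, and it is the unique minimizer of the meta-training objective with probability at least $1-1/e$.

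On the independent test sample, *scan* returns some $c_j$ with probability at least $1-1/e$, and $L(c_j)=1$. Hence $\mathcal E\ge(1-1/e)^2>1/3$. ∎
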